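\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{prop}{Proposition}
\newtheorem{teor}{Theorem}
\newtheorem{lema}{Lemma}
\numberwithin{equation}{section}
\title{Limits of testing hidden Markov models against autoregressive models with Markov regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, on the polynomial scale, how many hidden states the null hypothesis may have in a test of a hidden Markov model against an autoregressive process with Markov regime. The process is stationary and linear, with Gaussian noise, positive transition probabilities and at least one explosive regime, so it has a finite tail index $\kappa$. With $N$ observations and $N^\alpha$ hidden states, the critical value of $\alpha$ is $\min\{1,2/(2\kappa+1)\}$. Above it no test has asymptotic power larger than its level, even if the null models are stationary and Gaussian with a common variance and unrestricted means. Below it a test depending only on $\alpha$ is consistent, with no condition on the emission laws or the mixing of the null models. Approximation of the process by a single hidden Markov model has the strictly larger critical exponent $1/\kappa$.

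\medskip
\noindent\textbf{Keywords:} Autoregressive process, hidden Markov model, minimax lower bound, tail index, birthday problem.
\end{abstract}

\section{Introduction}
R\'{\i}os and Rodr\'{\i}guez \cite{RR} test a hidden Markov model (HMM) against an autoregressive model with Markov regime (AR-MR) when the number $m$ of states is fixed and known. We ask how far this restriction can be relaxed. Let $m=\lfloor N^\alpha\rfloor$, where $N$ is the sample size. For an AR-MR with positive transition probabilities, stable on average but with an explosive regime, let $\kappa$ be its tail index and put
\begin{equation}\label{beta}
\beta(\kappa)=\min\Big\{1,\frac{2}{2\kappa+1}\Big\}.
\end{equation}
We prove three results.
\begin{itemize}
\item If $\alpha>\beta(\kappa)$, no test separates the AR-MR from the stationary Gaussian HMMs with $m$ states and unrestricted means (Theorem \ref{lower}).
\item If $\alpha<\beta(\kappa)$, a test separates it from all HMMs with $m$ states. The test does not use the parameters of the AR-MR or its number of regimes (Theorem \ref{upper}).
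\item A single HMM with $m$ states can approximate the law of the sample in total variation if $\alpha>1/\kappa$, and cannot if $\alpha<1/\kappa$ (Theorem \ref{single}).
\end{itemize}
The interval $\beta(\kappa)<\alpha<1/\kappa$ is never empty. In it, every HMM with $m$ states is asymptotically singular to the AR-MR, and yet the hypothesis that the data come from some such HMM cannot be tested. We do not decide the boundary cases $\alpha=\beta(\kappa)$ and $\alpha=1/\kappa$.

The AR-MR that we consider is
\begin{equation}\label{model}
Y_n=\rho_{X_n}Y_{n-1}+b_{X_n}+\sigma\varepsilon_n ,
\end{equation}
where $\sigma>0$, the regime $\{X_n\}$ is an unobserved Markov chain on $\{1,\ldots,m_0\}$ with transition matrix $A=(a_{ij})$, and the $\varepsilon_n$ are i.i.d.\ $\mathcal N(0,1)$, independent of the regimes. Models of this type have been standard in econometrics since Hamilton \cite{Ham}. When all the slopes $\rho_i$ vanish, (\ref{model}) is a Gaussian HMM, which is the null hypothesis of \cite{RR}. The stability condition of \cite{RR} allows explosive regimes, $|\rho_i|>1$. The stationary law then has a power tail; see Kesten \cite{Kes} and, for Markov coefficients, de Saporta \cite{Sap} and Roitershtein \cite{Roi}.

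For fixed $m$, the $\chi^2$ theory in \cite{RR} builds on Giudici, Ryd\'en and Vandekerkhove \cite{GRV} and on Douc, Moulines and Ryd\'en \cite{DMR}. Abraham, Gassiat and Naulet \cite{AGN} give minimax bounds for estimating an HMM with two states. Work on large HMMs has mainly concerned approximation. Finesso, Grassi and Spreij \cite{FGS} study the best HMM in divergence rate on a finite alphabet. Janssens and McCrary \cite{JM} give conditions under which the information lost by replacing a Markov process with an HMM vanishes as $m\to\infty$. For independent data, Ma, Wu and Yang \cite{MWY} obtain rates of approximation by finite Gaussian mixtures. We know of no earlier determination of the number of states at which the test of \cite{RR} becomes impossible. Our results show that approximation by a single model gives the wrong exponent for this question.

Our lower bound uses Le Cam's method of mixing over a hypothesis \cite{LeC}. The HMM is drawn at random and stores one large excursion for each way of leaving a central region. It passes for the AR-MR until a stored excursion is played twice. The factor $2$ in (\ref{beta}) thus comes from the birthday problem, as it does in the theory of collision tests for independent data (Goldreich and Ron \cite{GR}, Paninski \cite{Pan}).

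The difficulty in the converse is that a hidden chain can avoid repetitions, for instance by counting the excursions it has played. The birthday theorem for Markov chains of Kim, Montenegro, Peres and Tetali \cite{KMPT} assumes a uniform stationary law and a bound on the mixing time, so it does not cover such chains. We prove a birthday inequality valid for every homogeneous Markov chain (Lemma \ref{birthday}) and apply it at all time scales.

Section 2 contains the assumptions. The random HMM is constructed in Section 3 and the test in Section 4. Section 5 treats approximation by one model. The estimates on the AR-MR are proved in Appendix A, and Appendix B evaluates the exponents in an example from \cite{RR}.

\section{Notation and assumptions}
We assume the following conditions on (\ref{model}).
\begin{enumerate}
\item[(C1)] $a_{ij}\geq\delta>0$ for all $i,j$.
\item[(C2)] $\sum_i\mu_i\log|\rho_i|<0$, where $\mu$ is the invariant law of $A$ and $\log0=-\infty$.
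\end{enumerate}
These are the first two conditions of \cite{RR}. They give (\ref{model}) a stationary solution, whose law we denote by $P$.
\begin{enumerate}
\item[(C3)] $\rho_*:=\max_i|\rho_i|>1$.
\end{enumerate}
For $s>0$ let $\Lambda(s)$ be the spectral radius of the matrix $(a_{ij}|\rho_j|^s)$. The function $\log\Lambda$ is convex. It is negative near $0$: either some slope vanishes and $\Lambda(0+)<1$, or $\Lambda(0)=1$ and $\Lambda'(0)=\sum_i\mu_i\log|\rho_i|$. Also $\Lambda(s)\geq\delta\rho_*^s\to\infty$. Hence there is a unique $\kappa>0$ with $\Lambda(\kappa)=1$, the \emph{tail index}, and $\Lambda<1$ on $(0,\kappa)$.

An HMM consists of a homogeneous Markov chain $\{S_n\}_{n\geq1}$ and real observations $Y_n$ which, given the chain, are independent with laws $G_{S_n}$. We call it Gaussian if $G_x=\mathcal N(\theta_x,\tau^2)$ with a common variance $\tau^2>0$. We use two null hypotheses.
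\begin{itemize}
\item $\mathcal H_m$ is the set of laws of all HMMs with at most $m$ states. The initial law, the transition matrix and the $G_x$ are arbitrary.
\item $\mathcal G_m\subset\mathcal H_m$ is the set of laws of stationary Gaussian HMMs with $m$ states and a positive transition matrix.
\end{itemize}
The class $\mathcal G_m$ is the null hypothesis of \cite{RR}, except that we do not confine the means to a fixed compact set, since the observations grow like $N^{1/\kappa}$. The imitating models will be built in the small class $\mathcal G_m$, and the test will be valid on the large class $\mathcal H_m$.

We write $\|Q-P\|_N$ for the total variation distance, with values in $[0,1]$, between the two laws of $(Y_1,\ldots,Y_N)$. If $\pi$ is a discrete prior distribution on HMMs, $Q_\pi=\int Q\,d\pi(Q)$ is the mixture. Throughout,
$$\ell=\log N,\qquad K=\lceil\ell^2\rceil ,$$
$N$ is large, and w.h.p.\ means with probability tending to one. The positive constants $c,C$ may change from line to line. They depend neither on $N$ nor on the null model.

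The next proposition contains all that we need about $P$. Sharper tail asymptotics, under further conditions, are in \cite{Sap,Roi}, and geometric ergodicity is studied in \cite{YA}.

\begin{prop}\label{facts}
Assume (C1)--(C3). Under $P$:
\begin{enumerate}
\item[i)] $\PP(|Y_0|\geq y)\geq cy^{-\kappa}$ for $y\geq1$.
\item[ii)] $Y_0$ has a density with $p(z)\leq C(\log|z|)^{2\kappa+2}|z|^{-\kappa-1}$ for $|z|\geq2$. In particular $\PP(|Y_0|\geq y)\leq C(\log y)^{2\kappa+2}y^{-\kappa}$ for $y\geq2$.
\item[iii)] The joint law of any $r$ observations, taken at least $K$ steps apart, is within $Cre^{-cK}$ in total variation of the law of $r$ independent copies of $Y_0$.
\end{enumerate}
\end{prop}

\section{The imitation of an AR-MR by a random HMM}
The construction has three steps. We approximate $P$ by a Gaussian HMM with countably many states. We then show that stationarity and positivity can be imposed at a logarithmic cost. Finally we reduce the number of states by a random choice.

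\subsection{Lattice step}
Fix $\tau>0$ so small that $\gamma_j^2:=\sigma^2-2\tau^2(1+\rho_j^2)>0$ for all $j$. For a triple $s=(j,v,u)$ put $\bar s=(u+v)/2$.

\begin{lema}\label{lattice}
There is an HMM $\widetilde Q$ with hidden chain $S_n=(X_n,V_n,U_n)$ in $\{1,\ldots,m_0\}\times(\ell^{-1}\mathbb Z)^2$ and emission laws $\mathcal N(\bar s,\tau^2)$ such that $\|\widetilde Q-P\|_N\to0$ and, w.h.p.,
\begin{equation}\label{tight}
|U_n-V_n|\leq\ell,\qquad|Y_n-\bar S_n|\leq\ell\qquad(1\leq n\leq N).
\end{equation}
\end{lema}

\pf We start with an exact representation. Take the regimes $\{X_n\}$ and $Y_0$ from the stationary solution. Independently, let $\xi_n,\zeta_n,\zeta_n'$ be i.i.d.\ $\mathcal N(0,1)$. Put $U_0=Y_0+\tau(\zeta_0-\zeta_0')$ and, for $n\geq1$,
$$V_n=\rho_{X_n}U_{n-1}+b_{X_n}+\gamma_{X_n}\xi_n,\qquad U_n=V_n+2\tau\zeta_n,\qquad Y_n=\frac{U_n+V_n}{2}+\tau\zeta_n'.$$
Then $Y_n=V_n+\tau(\zeta_n+\zeta_n')$ and $U_n=Y_n+\tau(\zeta_n-\zeta_n')$, so
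$$Y_n-\rho_{X_n}Y_{n-1}-b_{X_n}=\rho_{X_n}\tau(\zeta_{n-1}-\zeta_{n-1}')+\gamma_{X_n}\xi_n+\tau(\zeta_n+\zeta_n').$$
The variables $\zeta_n\pm\zeta_n'$ are independent $\mathcal N(0,2)$. Given the regimes and $Y_0$, the right sides are therefore i.i.d.\ $\mathcal N(0,\sigma^2)$, and $\{Y_n\}$ has law $P$.

Let $f_j(v,u|u')$ be the Gaussian density of $(V_n,U_n)$ given $X_n=j$ and $U_{n-1}=u'$. To define $\widetilde Q$, keep the regimes, $U_0$ and the equation for $Y_n$, but draw $(V_n,U_n)$ from $(\ell^{-1}\mathbb Z)^2$ with probabilities proportional to $f_{X_n}(\cdot|U_{n-1})$.

We use the smoothing estimate familiar from the theory of Gaussian measures on lattices \cite{MR}. If $g$ is a Gaussian density on $\mathbb R^d$, $d\leq2N$, with covariance at least $c_0I$, Poisson summation gives
\begin{equation}\label{poisson}
\Big|\ell^{-d}\sum_{x\in\ell^{-1}\mathbb Z^d}g(x)-1\Big|\leq\Big(\sum_{k\in\mathbb Z}e^{-2\pi^2c_0\ell^2k^2}\Big)^d-1\leq Cde^{-c\ell^2}.
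\end{equation}
Condition on the regimes and on $U_0$. Write the joint density of $(V_{1:N},U_{1:N},Y_{1:N})$ in the exact representation as $F(y)F(v,u|y)$. By (\ref{poisson}) with $d=2$, each normalizing constant of the lattice chain is $\ell^2(1+O(e^{-c\ell^2}))$, uniformly. So the conditional density of $Y_{1:N}$ under $\widetilde Q$ is
$$\big(1+O(Ne^{-c\ell^2})\big)\,F(y)\;\ell^{-2N}\sum_{(v,u)\in\ell^{-1}\mathbb Z^{2N}}F(v,u|y).$$
The density $F(\cdot|y)$ is Gaussian. Its precision matrix has the quadratic form
$$\sum_{n=1}^N\Big[\frac{(v_n-\rho_{X_n}u_{n-1})^2}{\gamma_{X_n}^2}+\frac{(u_n-v_n)^2+(u_n+v_n)^2}{4\tau^2}\Big]\leq C\sum_{n=1}^N(u_n^2+v_n^2),$$
where $u_0=0$. Thus (\ref{poisson}) applies with $d=2N$, and the ratio of the two conditional densities of $Y_{1:N}$ tends to $1$ uniformly. This proves $\|\widetilde Q-P\|_N\to0$.

Finally, $Y_n-\bar S_n$ is $\mathcal N(0,\tau^2)$, and $U_n-V_n$ has weights proportional to $e^{-x^2/8\tau^2}$ on $\ell^{-1}\mathbb Z$. So (\ref{tight}) fails with probability at most $CNe^{-c\ell^2}$.\cqd

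\subsection{Stationarity step}
\begin{lema}\label{stat}
Let $N_1=\lceil N\ell^2\rceil$, and let $\pi$ be a discrete prior on Gaussian HMMs with at most $m$ states and arbitrary initial laws. There is a discrete prior $\pi'$ on $\mathcal G_m$ with
$$\|Q_{\pi'}-P\|_N\leq\|Q_\pi-P\|_{N_1}+C/\ell .$$
If $\pi$ is a point mass, so is $\pi'$.
\end{lema}

\pf Take a model $Q$ in the support of $\pi$ and add unused states until it has $m$. Let $\nu$ be its initial law and $B$ its transition matrix. Let $\nu'$ be the mixture of $\nu$ and the uniform law with weights $1-1/N$ and $1/N$. With $r=1/(N\ell)$, the matrix $(1-r)B+r\mathbf 1\nu'$ is positive and has invariant law $\sum_{g\geq0}r(1-r)^g\nu'B^g$. Keeping the emission laws, we obtain $Q'\in\mathcal G_m$.

The law of $Y_{1:N}$ under $Q'$ is within $Nr+1/N$ of the law of $(Y_{\Gamma+1},\ldots,Y_{\Gamma+N})$ under $Q$, where $\Gamma$ is independent with $\PP(\Gamma=g)=r(1-r)^g$. The law of $\Gamma$ does not depend on $Q$, and $\PP(\Gamma+N>N_1)\leq C/N$. Average over $\pi$ and use the stationarity of $P$.\cqd

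\subsection{Random step and lower bound}
\begin{teor}\label{lower}
Assume (C1)--(C3). There is a constant $C_0$, depending on $P$, with the following property. If $m\geq N^{\beta(\kappa)}(\log N)^{C_0}$, there are priors $\pi_N$ on $\mathcal G_m$ with $\|Q_{\pi_N}-P\|_N\to0$. Consequently all tests $\phi_N=\phi_N(Y_{1:N})\in[0,1]$ satisfy
$$\EE_P\phi_N\leq\sup_{Q\in\mathcal G_m}\EE_Q\phi_N+o(1).$$
\end{teor}

\pf The last assertion follows from the first. By Lemma \ref{stat}, it suffices to construct for each large $N$ a prior on Gaussian HMMs with at most $N^{\beta(\kappa)}\ell^C$ states, with no requirement of stationarity or positivity, such that $\|Q_\pi-P\|_N\to0$.

If $\kappa\leq1/2$, draw a path $S_{1:N}$ of the lattice chain. Take the HMM that runs through $N$ states in order and emits $\mathcal N(\bar S_n,\tau^2)$ in the $n$th. The mixture agrees with $\widetilde Q$ on $Y_{1:N}$, and Lemma \ref{lattice} concludes.

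Let now $\kappa>1/2$ and $y=N^{2/(2\kappa+1)}\ell^{C_1}$, with $C_1$ to be chosen. Among the lattice states $s=(j,v,u)$ with $|u-v|\leq\ell$, define the center and the shell
$$\mathcal C=\{|\bar s|\leq y\},\qquad\mathcal S=\{y<|\bar s|\leq2\rho_*y\}.$$
Together they have at most $Cy\ell^3$ elements. Independently for each $s\in\mathcal S$, draw a path $\omega^s_0=s,\omega^s_1,\ldots,\omega^s_K$ of the lattice chain. These stored paths determine an HMM, and $\pi$ is its distribution.

The states of this HMM are the elements of $\mathcal C$, the pairs $(s,i)$ with $s\in\mathcal S$ and $0\leq i<K$, and an absorbing state $\dagger$. There are at most $Cy\ell^5$ of them. It evolves as follows.
\begin{itemize}
\item The initial state is drawn as $S_1$, and replaced by $\dagger$ if it is not in $\mathcal C$.
\item From $\mathcal C$ the chain makes a step of the lattice chain. A target $s\in\mathcal S$ is replaced by $(s,0)$, and a target outside $\mathcal C\cup\mathcal S$ by $\dagger$.
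\item From $(s,i)$ it moves to $(s,i+1)$ if $i<K-1$. From $(s,K-1)$ it moves to $\omega^s_K$ if this is in $\mathcal C$, and to $\dagger$ otherwise.
\end{itemize}
Give $x\in\mathcal C$ the label $x$, and give $(s,i)$ the label $\omega^s_i$. A state with label $x$ emits $\mathcal N(\bar x,\tau^2)$, and $\dagger$ emits $\mathcal N(0,\tau^2)$.

For a lattice path $s_{1:N}$, let $n_1$ be the first time outside $\mathcal C$, and $n_{i+1}$ the first time $n\geq n_i+K$ outside $\mathcal C$. Call the path \emph{good} if $s_1\in\mathcal C$, the states $s_{n_i}$ are distinct elements of $\mathcal S$, and $s_{n_i+K}\in\mathcal C$ whenever $n_i+K\leq N$. To produce a good path as its sequence of labels, the random HMM reads each stored path at most once. The stored paths are independent. Hence, after averaging over $\pi$, every good path has the same probability as under the lattice chain, and
$$\|Q_\pi-\widetilde Q\|_N\leq\widetilde Q(S_{1:N}\mbox{ is not good}).$$

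W.h.p.\ under $P$, hence under $\widetilde Q$, we have $|Y_n|\leq\rho_*|Y_{n-1}|+\ell$ for $2\leq n\leq N$. Assume this and (\ref{tight}). Then $S_{n-1}\in\mathcal C$ implies $|\bar S_n|\leq\rho_*(y+\ell)+2\ell\leq2\rho_*y$, so $S_n\in\mathcal C\cup\mathcal S$. If the path is not good, one of the following must therefore occur:
\begin{enumerate}
\item[(a)] $|Y_1|>y/2$;
\item[(b)] $|Y_n|>y/2$ and $|Y_{n+K}|>y/2$ for some $n\leq N-K$;
\item[(c)] $|Y_n|>y/2$, $|Y_{n'}|>y/2$ and $|Y_n-Y_{n'}|\leq2\ell$ for some $n+K\leq n'\leq N$.
\end{enumerate}
These events involve only the observations, so by Lemma \ref{lattice} we may evaluate them under $P$. By Proposition \ref{facts}-(ii,iii), their union has probability at most
$$\ell^{C}\big(y^{-\kappa}+Ny^{-2\kappa}+N^2y^{-2\kappa-1}\big)+CN^2e^{-cK},$$
where, for large $N$, $C$ does not depend on $C_1$. The term $Ny^{-2\kappa}$ decays polynomially because $\kappa>1/2$, and $N^2y^{-2\kappa-1}=\ell^{-(2\kappa+1)C_1}$. The bound tends to zero if $C_1$ is large.\cqd

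In particular, at these values of $m$ no calibration of the likelihood ratio statistic gives a test with asymptotic power above its level at $P$.

\section{Hypothesis test}
In this section we show that the exponent of Theorem \ref{lower} is sharp. Fix $\alpha\in(0,1)$ and $m=\lfloor N^\alpha\rfloor$, and consider
$$H_0:\ \mbox{the law of the data belongs to }\mathcal H_m .$$
The test checks that each observation is nearly determined by the previous one, up to a few choices, that large values occur regularly, and that large values are seldom repeated. We shall see that an HMM with few states cannot have all three properties.

\subsection{Two lemmas on hidden chains}
The first property forces each hidden state to emit in a small set. For a finite set $\mathcal R\subset\mathbb R$ and $w>0$, put $I_y=\bigcup_{r\in\mathcal R}[ry-w,ry+w]$.

\begin{lema}\label{local}
For every HMM one can assign to each state $x$ a set $I(x)$ of the form $I_y$ so that, for every $N_0\leq N$, the event
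$$Y_t\in I_{Y_{t-1}}\mbox{ for all }2\leq t\leq N_0,\quad\mbox{and}\quad\#\{t\leq N_0:Y_t\notin I(S_t)\}>\ell$$
has probability at most $(2+\log\ell)/\ell$.
\end{lema}

\pf Let $d(x)=1-\sup_yG_x(I_y)$, and choose $I(x)$ with $G_x(I(x))\geq1-d(x)-1/N$. Condition on the hidden path and put $\Sigma=\sum_{t=2}^{N_0}d(S_t)$. The observations are now independent. The first condition has probability at most $e^{-\Sigma}$, and the second at most $(\Sigma+2)/\ell$ by Markov's inequality. Use the first bound if $\Sigma\geq\log\ell$ and the second otherwise.\cqd

The next lemma is the main tool. It says that a chain which keeps returning to its earlier states, and visits a small set $H$ in between, must also repeat states of $H$.

Let $\{W_t\}_{t\geq1}$ be any homogeneous Markov chain on a countable set. Let $H$ be a set of at most $M$ states, let $1\leq T\leq L$ be integers, and let $\lambda>0$. Write
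$$j(t)=\#\{u\leq t:W_u=W_t\},\qquad t^+=\inf\{s>t:W_s\in H\}.$$
Call the time $t$ \emph{recurrent} if $t^+\leq t+T$ and $W_u=W_t$ for at least $\lambda j(t)$ times $u\in(t+T,t+L]$. Call the time $v$ an \emph{echo} if $W_v\in H$ and $W_v=W_s$ for some $s\in[v-2L,v)$.

\begin{lema}[Birthday inequality]\label{birthday}
Let $n\geq1$, $R>0$ and $0\leq D\leq R/(4T)$. The probability that there are at least $R$ recurrent times in $[1,n]$ and at most $D$ echoes in $[1,n+T+L]$ does not exceed
$$\frac{6T}{R}\sqrt{\frac{M(D+1)}{\lambda}} .$$
\end{lema}

\pf For $h\in H$, let $q(x,h)$ be the probability that, from $x$, the next visit to $H$ occurs within $T$ steps and is at $h$. If $W_s\in H$, define its exposure
$$e_s=\sum_{u=s+1}^{s+L}q(W_u,W_s).$$
Fix $\epsilon>0$, and call a recurrent time $t$ \emph{weak} if $e_{t^+}\leq\epsilon$.

\emph{Weak times are few.} For the chain started at $h$, let $N_x$ be the number of visits to $x$ in the next $L$ steps. The exposure of the starting time is then $e=\sum_xN_xq(x,h)$. For a recurrent $t$, the interval $(t+T,t+L]$ lies in $(t^+,t^++L]$. Apply the strong Markov property at the $j$th visit to $x$ and at the following visit to $H$. The probability that this $j$th visit exists and is weak is at most
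$$\sum_{h\in H}q(x,h)\,\PP_h(N_x\geq\lambda j,\ e\leq\epsilon).$$
Sum over $j\geq1$, using $\#\{j\geq1:\lambda j\leq N_x\}\leq N_x/\lambda$, and then over $x$. The expected number of weak times is at most
\begin{equation}\label{weak}
\frac1\lambda\sum_{h\in H}\EE_h\big(e\,\mathbf 1_{\{e\leq\epsilon\}}\big)\leq\frac{M\epsilon}{\lambda}.
\end{equation}

\emph{Exposure produces echoes.} Let $\chi_u$ be the indicator that $u^+\leq u+T$ and $u^+$ is an echo, and put $p_u=\EE(\chi_u|W_{1:u})$. Since $L+T\leq2L$,
\begin{equation}\label{pu}
p_u\geq\sum_{h\in H\cap\{W_s:\,u-L\leq s<u\}}q(W_u,h).
\end{equation}
Let $\vartheta\leq\infty$ be the time of echo number $\lfloor D\rfloor+1$. It is a stopping time, and $u<\vartheta$ implies $u^+\leq\vartheta$. Each echo accounts for at most $T$ of the $\chi_u$. Therefore
\begin{equation}\label{comp}
\EE\sum_{u<\vartheta}p_u=\EE\sum_{u<\vartheta}\chi_u\leq T(D+1).
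\end{equation}

\emph{Conclusion.} Suppose that the event of the lemma occurs and that fewer than $R/2$ times are weak. The other recurrent times in $[1,n]$ give at least $R/(2T)$ distinct times $s=t^+\leq n+T$ with $e_s>\epsilon$. Discarding the echoes among them leaves a set $F$ with $|F|\geq R/(4T)$. For each $u$, the states $W_s$ with $s\in F\cap[u-L,u)$ are distinct, because $F$ contains no echo. As $\vartheta>n+T+L$, (\ref{pu}) gives
$$\sum_{u<\vartheta}p_u\geq\sum_{s\in F}e_s\geq\frac{\epsilon R}{4T}.$$
By (\ref{weak}), (\ref{comp}) and Markov's inequality, the probability in the lemma is at most
$$\frac{2M\epsilon}{\lambda R}+\frac{4T^2(D+1)}{\epsilon R}.$$
Take $\epsilon=T\sqrt{2\lambda(D+1)/M}$ and note that $4\sqrt2<6$.\cqd

\subsection{The test}
We first define a test with two tuning constants: a guess $k>0$ for the tail index and a margin $\eta>0$. Call $(k,\eta)$ \emph{admissible} if
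\begin{equation}\label{adm}
\Big(4k+4+\frac1k\Big)\eta<\min\Big\{\beta(k)-\alpha,\ \frac1{2k+1}\Big\}.
\end{equation}
Put $w=N^\eta$, $N'=\lfloor N/2\rfloor$ and $n=\lfloor N/(8K)\rfloor$. From the second half of the sample extract the integers
$$Z_i=\lfloor Y_{N'+iK}\rfloor,\qquad1\leq i\leq4n .$$
Let $L_0$ be the least power of two with $L_0\geq w^{4k+1}$, and let $\mathcal L$ be the set of powers of two in $(L_0,2n]$. Then $|\mathcal L|\leq2\ell$. With $T_*=\lceil n^{2k/(2k+1)}\rceil$, define for $L\in\mathcal L$
$$T_L=\min\{L/2,T_*\},\qquad y_L=(T_L/w)^{1/k},\qquad D_L=w\,nL\,y_L^{-2k-1}=\frac{w^3nL}{T_L^2\,y_L}.$$
Since $4k+4+1/k=(2k+1)^2/k$, (\ref{adm}) gives $(4k+1)\eta<k/(2k+1)$. So $L_0\leq T_*$ for large $N$, and $w^4\leq y_L\leq N^{1/k}$.

The test $\phi_N^{k,\eta}$ rejects $H_0$ if all of the following hold.
\begin{enumerate}
\item[(T1)] Some set $\mathcal R$ of at most $\ell$ rationals satisfies $\min_{r\in\mathcal R}|Y_t-rY_{t-1}|\leq\ell$ for $2\leq t\leq N'$. The first such set, in a fixed enumeration, also satisfies $\min_{r\in\mathcal R}|Y_t-rY_{t-1}|\leq w$ for $N'<t\leq N$.
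\item[(T2)] For each $L\in\mathcal L$, every block of $T_L$ consecutive $Z_i$ contains more than $\ell$ terms with $|Z_i|\geq y_L$.
\item[(T3)] For each $L\in\mathcal L$, at most $D_L$ indices $v$ satisfy both $|Z_v|\geq y_L$ and $Z_v=Z_s$ for some $s\in[v-2L,v)$.
\end{enumerate}

\subsection{Level and power}
\begin{prop}\label{level}
If $(k,\eta)$ is admissible, then $\sup_{Q\in\mathcal H_m}\EE_Q\phi_N^{k,\eta}\to0$.
\end{prop}

\pf Condition on $Y_{1:N'}$. We may suppose that $\mathcal R$ exists, and it is now fixed. The later observations form an HMM with at most $m$ states, to which we apply Lemma \ref{local}. The sequence $W_i=(S_{N'+iK},\lfloor Y_{N'+iK}\rfloor)$, $i\geq1$, is a homogeneous Markov chain. Call its state $(x,z)$ \emph{regular} if $[z,z+1)$ meets $I(x)$. There are at most $M=m\ell(2w+2)$ regular states. Outside an event of probability at most $(2+\log\ell)/\ell$, (T1) implies that at most $\ell$ of $W_1,\ldots,W_{4n}$ are not regular. Assume this, together with (T2) and (T3).

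For $L\in\mathcal L$ we use Lemma \ref{birthday} with
$$H=\{(x,z)\mbox{ regular}:|z|\geq y_L\},\quad T=T_L,\quad D=D_L,\quad\lambda=\frac1{4\ell},\quad R=\frac n{8\ell}.$$
By (T2), $t^+\leq t+T_L$ for every $t\leq n$. By (T3), there are at most $D_L$ echoes up to time $n+T_L+L\leq4n$.

We claim that some $L\in\mathcal L$ has at least $R$ recurrent times in $[1,n]$. Consider a regular state with $V$ visits in $[1,n]$, and let $t$ be its $j$th visit, where $2L_0\leq j\leq V/2$. At least $j$ visits follow $t$ in $[1,n]$, and at least $j/2$ of them have lag larger than $L_0$. So for some $L\in\mathcal L$ at least $j/(4\ell)$ have lag in $(L/2,L]$, and $t$ is recurrent for this $L$. Summing over the regular states, the number of such $t$ is at least
$$(n-\ell)/2-2L_0M\geq n/4 ,$$
because $L_0M\leq C\ell N^\alpha w^{4k+2}=o(n)$ by (\ref{adm}). As $|\mathcal L|\leq2\ell$, the claim follows.

The hypothesis $D_L\leq R/(4T_L)$ of Lemma \ref{birthday} reads $32\,\ell w^3L/(T_Ly_L)\leq1$. If $T_L=L/2$, it follows from $y_L\geq w^4$. If $T_L=T_*$, then $L/(T_Ly_L)\leq2w^{1/k}n^{-1/(2k+1)}$, and it follows from (\ref{adm}).

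It remains to evaluate the bound. We have
$$\frac{T_L^2(D_L+1)}{n^2}=\frac{T_L^2}{n^2}+w^{3+1/k}\frac{L}{nT_L^{1/k}},\qquad\frac{T_L^2}{n^2}\leq4n^{-2/(2k+1)}.$$
If $T_L=T_*$, the ratio $L/(nT_L^{1/k})$ is at most $2T_*^{-1/k}\leq2n^{-2/(2k+1)}$. If $T_L=L/2$, it equals $2T_L^{1-1/k}/n$. This is at most $2/n$ when $k\leq1$, and at most $2T_*^{1-1/k}/n\leq2T_*^{-1/k}$ when $k>1$. In every case
$$T_L^2(D_L+1)/n^2\leq6w^{3+1/k}n^{-\beta(k)}.$$
Summing the bounds of Lemma \ref{birthday} over $\mathcal L$, we obtain
$$\EE_Q\phi_N^{k,\eta}\leq\frac{2+\log\ell}{\ell}+\ell^C\big(N^{\alpha-\beta(k)}w^{4+1/k}\big)^{1/2},$$
which tends to zero by (\ref{adm}).\cqd

\begin{prop}\label{power}
Assume (C1)--(C3). If $(k,\eta)$ is admissible and $|\kappa-k|\leq k\eta/4$, then $\EE_P\phi_N^{k,\eta}\to1$.
\end{prop}

\pf W.h.p.\ $|b_{X_t}+\sigma\varepsilon_t|\leq\ell/2$ for all $t\leq N$. Rational approximations of the true slopes then show that $\mathcal R$ exists. By Proposition \ref{facts}-(ii), w.h.p.\ $\max_{t\leq N}|Y_t|\leq N^{1/\kappa}w^{1/3}$. By Proposition \ref{facts}-(i,iii), the number of times $t<N'$ with $|Y_t|\geq N^{1/\kappa}w^{-1/3}$ tends to infinity in probability. After each of them, the next regime is $i$ with conditional probability at least $\delta$. So w.h.p.\ every regime $i$ follows such a time, and then $\mathcal R$ contains an $r$ with $|r-\rho_i|\leq2\ell w^{1/3}N^{-1/\kappa}$. The residuals in the second half are thus at most $2\ell w^{2/3}+\ell\leq w$, and (T1) holds.

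For (T2) and (T3), Proposition \ref{facts}-(iii) lets us take the $Z_i$ independent. Note that $y_L^{|\kappa-k|}\leq w^{1/4}$. The count in a block of (T2) is binomial with mean at least $cT_Ly_L^{-\kappa}\geq cw^{3/4}$. It is at most $\ell$ with probability at most $\exp(-cw^{3/4})$, and there are at most $2N\ell$ blocks. By Proposition \ref{facts}-(ii), the count in (T3) has mean at most
$$8nL\sum_{|z|\geq y_L}\PP(Z_1=z)^2\leq\ell^CnL\,y_L^{-2\kappa-1}\leq\ell^Cw^{-1/2}D_L .$$
Markov's inequality and a union bound over $\mathcal L$ finish the proof.\cqd

\begin{teor}\label{upper}
Let $\alpha\in(0,1)$ and $m=\lfloor N^\alpha\rfloor$. There are tests $\phi_N$, depending only on $\alpha$, such that
$$\sup_{Q\in\mathcal H_m}\EE_Q\phi_N\to0,$$
and $\EE_P\phi_N\to1$ for every AR-MR that satisfies (C1)--(C3) and has $\beta(\kappa)>\alpha$, that is, $\kappa<1/\alpha-1/2$.
\end{teor}

\pf Enumerate the admissible pairs of rationals, and let $\phi_N^{(i)}$ be the corresponding tests. By Proposition \ref{level}, we can let $i(N)\to\infty$ so slowly that the sum of the levels of $\phi_N^{(1)},\ldots,\phi_N^{(i(N))}$ tends to zero. Put $\phi_N=\max_{i\leq i(N)}\phi_N^{(i)}$. If $\beta(\kappa)>\alpha$, choose a rational $\eta$ for which $(\kappa,\eta)$ is admissible. Every rational $k$ close enough to $\kappa$ then satisfies the hypotheses of Proposition \ref{power}.\cqd

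\section{The number of states of a single approximating model}
The next theorem shows that the prior in Theorem \ref{lower} cannot be replaced by one model.

\begin{teor}\label{single}
Assume (C1)--(C3), and let $m=\lfloor N^\alpha\rfloor$ with $\alpha>0$.
\begin{enumerate}
\item[i)] If $\alpha<1/\kappa$, then $\inf_{Q\in\mathcal H_m}\|Q-P\|_N\to1$.
\item[ii)] If $\alpha>1/\kappa$, then $\inf_{Q\in\mathcal G_m}\|Q-P\|_N\to0$.
\end{enumerate}
\end{teor}

\pf In both cases let $y=N^{\alpha'}$, with $\alpha'$ strictly between $\alpha$ and $1/\kappa$.

i) Given $Q\in\mathcal H_m$, apply Lemma \ref{local} with $\mathcal R=\{\rho_1,\ldots,\rho_{m_0}\}$ and $w=\ell$. The set $I=\bigcup_xI(x)$ has Lebesgue measure at most $2m_0m\ell$. Let $E$ be the event that $Y_t\in I_{Y_{t-1}}$ for $2\leq t\leq N$ and more than $\ell$ observations fall outside $I$. Then $Q(E)\leq(2+\log\ell)/\ell$. Under $P$ the first condition holds w.h.p., and Proposition \ref{facts}-(i,ii) gives
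$$P(Y_0\notin I)\geq cy^{-\kappa}-m\ell^Cy^{-\kappa-1}\geq cy^{-\kappa}/2 .$$
Since $Ny^{-\kappa}/K$ grows polynomially, Proposition \ref{facts}-(iii) gives $P(E)\to1$, uniformly in $Q$.

ii) By Proposition \ref{facts}-(ii), $\max_{n\leq N}|Y_n|\leq y/2$ w.h.p. By Lemma \ref{lattice}, the lattice chain then stays w.h.p.\ in $\{|u-v|\leq\ell,\ |\bar s|\leq y\}$ up to time $N$. Merging all other states into one absorbing state gives a Gaussian HMM with at most $Cy\ell^3$ states, at distance $o(1)$ from $P$. Make this construction with $N_1$ in place of $N$, and apply Lemma \ref{stat}.\cqd

Condition (C3) is necessary for any positive exponent. If it fails, while (C1) and (C2) hold, then $\Lambda(s)<1$ for all $s>0$ and $Y_0$ has moments of all orders. Lemmas \ref{lattice} and \ref{stat} do not use (C3), so the proof of (ii) then works for every $\alpha>0$, with $y=N^{\alpha/2}$.

\appendix
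\section{Proof of Proposition \ref{facts}}
Extend the stationary regime chain to negative times. Put $\Pi_0=1$, $\Pi_j=\rho_{X_0}\rho_{X_{-1}}\cdots\rho_{X_{1-j}}$ and $\Pi^*=\sup_j|\Pi_j|$. The matrix $(a_{ij}|\rho_j|^s)$ has a positive right eigenvector for $\Lambda(s)$. It is obtained from the Perron vector of the block of regimes with nonzero slope, extended to the other regimes by the eigenvalue equation. Hence $\EE|\Pi_j|^s$ lies between two constant multiples of $\Lambda(s)^j$. In particular $\sum_j|\Pi_j|<\infty$ a.s., and
$$Y_0=\sum_{j\geq0}\Pi_j\,(b_{X_{-j}}+\sigma\varepsilon_{-j}).$$
Given the regimes, $Y_0$ is Gaussian. Its standard deviation is at least $\sigma\Pi^*\geq\sigma$. Its standard deviation and the modulus of its mean are at most $C\sum_j|\Pi_j|$.

The reversed chain has the positive transition matrix $\tilde a_{ij}=\mu_ja_{ji}/\mu_i$. The matrix $(\tilde a_{ij}|\rho_j|^\kappa)$ governs the same moments $\EE|\Pi_j|^\kappa$, so it has spectral radius $1$, with a positive right eigenvector $g$. Thus $|\Pi_j|^\kappa g(X_{1-j})$, $j\geq0$, is a martingale, and it tends to zero. For $y\geq1$, stop it when $|\Pi_j|$ first exceeds $y$, at which time $|\Pi_j|\leq\rho_*y$. The stopped martingale is bounded, and optional stopping gives
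\begin{equation}\label{ruin}
cy^{-\kappa}\leq\PP(\Pi^*>y)\leq Cy^{-\kappa}.
\end{equation}

i) On $\{\Pi^*>y\}$ the conditional probability of $|Y_0|\geq y$ is at least $\PP(\sigma|\varepsilon_0|\geq1)$. Now use (\ref{ruin}).

ii) The density $p(z)$ is the mean of the conditional density, which is bounded by $1/\sigma$. So we may take $|z|$ large. Let $s=\min\{1,\kappa/2\}$ and $J=\lceil C_2\log|z|\rceil$. For $C_2$ large,
$$\PP\Big(\sum_{j>J}|\Pi_j|>1\Big)\leq\sum_{j>J}\EE|\Pi_j|^s\leq|z|^{-\kappa-1},$$
so this event contributes at most $C|z|^{-\kappa-1}$. Outside it, consider two cases. If $\Pi^*\leq|z|/\log^2|z|$, then $\sum_j|\Pi_j|\leq C|z|/\log|z|$, and the conditional density at $z$ is at most $C\exp(-c\log^2|z|)$. If $\Pi^*>|z|/\log^2|z|$, the conditional density is at most $C\log^2|z|/|z|$. By (\ref{ruin}) this case has probability at most $C(\log^2|z|/|z|)^\kappa$. Adding the three contributions proves the bound on $p$, and integration gives the bound on the tail.

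iii) Start a second copy $(X',Y')$ at time $0$ from an independent stationary state, and drive it with the same noise. By (C1), the regimes can be coupled so that they meet with probability at least $\delta$ at each step and then stay together. Let $d\geq K$ and $J=\lfloor d/2\rfloor$. Condition on both regime paths and on both processes up to time $d-1$. If the regimes have met by time $J$, then $Y_d$ and $Y_d'$ are Gaussian with variance $\sigma^2$ and means differing by
$$\Delta=(Y_J-Y_J')\,\rho_{X_{J+1}}\cdots\rho_{X_d}.$$
With $s=\min\{1,\kappa/4\}$, the distance between their conditional laws is at most $\min\{1,|\Delta|/\sigma\}\leq(|\Delta|/\sigma)^s$. By (ii), $\EE|Y_0|^{2s}<\infty$, so the Cauchy--Schwarz inequality gives $\EE|\Delta|^s\leq C\Lambda(2s)^{d/4}$. The mean distance between the law of $(X_d,Y_d)$ given $(X_0,Y_0)$ and the stationary law is therefore at most
$$(1-\delta)^J+C\Lambda(2s)^{d/4}\leq Ce^{-cK}.$$
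Since $(X_n,Y_n)$ is a Markov chain, (iii) follows by induction on $r$.\cqd

\section{An example}
The last simulation in \cite{RR} has two regimes with $a_{11}=a_{22}=0.9$. We read the second row of its parameter matrix as the slopes, $\rho_1=-0.7$ and $\rho_2=1.08$. Conditions (C1)--(C3) hold, since $\mu=(1/2,1/2)$ and $|\rho_1\rho_2|=0.756<1$. The equation $\Lambda(\kappa)=1$ gives
$$1-0.9\,(0.7^\kappa+1.08^\kappa)+0.8\cdot0.756^\kappa=0,$$
whence $\kappa\approx1.13$, $\beta(\kappa)\approx0.61$ and $1/\kappa\approx0.89$. For this process, as $N\to\infty$, the hypothesis of an HMM with $N^{0.6}$ states can be rejected consistently. The hypothesis of an HMM with $N^{0.62}$ states cannot, although every HMM with up to $N^{0.88}$ states is asymptotically singular to the process. These statements are asymptotic, and the test of Section 4 has not been tuned for moderate samples.

\end{document}
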